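\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\title{The Envelope Theorem for Clarke Differentials:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\newtheorem*{claimH}{Claim H}

\begin{document}
\maketitle

\begin{abstract}
Hosoya's envelope theorem places the Clarke differential of the value function inside the partial Clarke differential of the objective function at a single choice. We show that this statement is false. We then give a short proof of the corrected statement, which takes a convex hull over the optimal choices. When the set of these choices is closed, we obtain a necessary and sufficient condition for the original conclusion.
\end{abstract}

\section{Introduction}
Let $V(x)=\max_yf(x,y)$, and let $\bar y$ be a maximizer at $\bar x$. The graph of $f(\cdot,\bar y)$ touches that of $V$ from below, and so
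\[V'(\bar x)=\frac{\partial f}{\partial x}(\bar x,\bar y)\]
whenever both sides exist. This is the envelope formula. In dynamic programming, one applies it to the {\bf Bellman equation}
\[\bar V(x)=\max\{w(x,y)+\delta\bar V(y)\mid y\in\Gamma(x)\},\]
and the difficulty is that $\bar V$ need not have a derivative.

Benveniste and Scheinkman \cite{BS} obtained the derivative from concavity. Mordukhovich and Sagara \cite{MS,MS2} dispensed with concavity, and proposed for bounded models the inclusion of Clarke differentials
\begin{equation}\label{E}
\partial^\circ\bar V(\bar x)\subset\partial_x^\circ w(\bar x,\bar y).
\end{equation}
The main result of Hosoya \cite[Theorem 3]{H} asserts, without boundedness, that $\bar V$ is Lipschitz around $\bar x$ and that (\ref{E}) holds for some $\bar y$ in the closure $K$ of the set of optimal choices.

That theorem cannot be proved as stated, because it fails for $w(x,y)=\sin x\sin y$ (Example \ref{ex1}). Our Theorem \ref{main} takes its place. It gives the Lipschitz assertion and a directional form of (\ref{E}) under fewer hypotheses than \cite{H}. If $w$ is regular on $\{\bar x\}\times K$, it also gives
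\[\partial^\circ\bar V(\bar x)\subset\overline{\rm co}\bigcup_{y\in K}\partial_x^\circ w(\bar x,y).\]
This regularity is among Hosoya's hypotheses when the set of optimal choices is closed, and it cannot be omitted otherwise (Example \ref{ex2}). In the setting of \cite{H}, the last inclusion is then an equality, so it cannot be improved, and (\ref{E}) holds exactly when one set in the union contains all the others.

Convex hull formulas of this kind go back to Danskin \cite{D} and Clarke \cite{C75}, \cite[Section 2.8]{C83}. For their use in dynamic programming, see Askri and Le Van \cite{AL} and Morand, Reffett, and Tarafdar \cite{MRT}. We claim no novelty for the form of the answer, but we use none of these results. The comparison inequality (\ref{key}) below, and the passage to the limit in it, are Danskin's method as employed in \cite{MS,MS2,H}. The saving over \cite{H} is that one convergent subsequence yields both the Lipschitz property and the bound on the derivative. No finite covering is constructed, and no local Lipschitz constants have to be patched together.

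Sect.2 fixes the terminology. Sect.3 contains the counterexamples, the theorem, and an application, and sect.4 concludes. The appendix proves the elementary facts on the Clarke differential that we need.

\section{Definitions and Preliminary Results}
Let $X$ be a Banach space with dual $X'$. For $A\subset X'$, we write $\overline{\rm co}\,A$ for the weak* closed convex hull of $A$. We use the {\bf separation theorem} in the following form \cite[Chapter 3]{R}: if $C\subset X'$ is nonempty, convex, and weak* closed, and $\langle p,v\rangle\le\sup_{q\in C}\langle q,v\rangle$ for all $v\in X$, then $p\in C$.

\subsection{Continuity Notions}
A function is {\bf Lipschitz around} $x$ if it is defined, real-valued, and Lipschitz on some open ball centered at $x$. A set-valued function $G$ is {\bf upper hemi-continuous} at $\bar x$ if every open set containing $G(\bar x)$ contains $G(x)$ for all $x$ near $\bar x$.

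\subsection{Clarke Derivatives}
For $f$ Lipschitz around $x$, put
\[f^\circ(x;v)=\limsup_{z\to x,\ t\downarrow0}\frac{f(z+tv)-f(z)}{t},\]
\[\partial^\circ f(x)=\{p\in X'\mid\langle p,v\rangle\le f^\circ(x;v)\mbox{ for all }v\in X\}.\]
The set $\partial^\circ f(x)$ is the {\bf Clarke differential}. As an intersection of half-spaces, it is convex and weak* closed. We call $f$ {\bf regular} at $x$ if, for every $v$, the limit $f'(x;v)=\lim_{t\downarrow0}(f(x+tv)-f(x))/t$ exists and equals $f^\circ(x;v)$. The next facts are from Clarke \cite[Chapter 2]{C83}.

\begin{prop}\label{basic}
\begin{enumerate}
\item[1)] If $f$ is Lipschitz around $x$, then $\partial^\circ f(x)\ne\emptyset$ and $f^\circ(x;v)=\max\{\langle p,v\rangle\mid p\in\partial^\circ f(x)\}$ for all $v\in X$.
\item[2)] If $f$ is $C^1$ near $x$, then it is Lipschitz around $x$ and regular at $x$, and $\partial^\circ f(x)=\{Df(x)\}$.
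\end{enumerate}
\end{prop}

\section{Main Result}
\subsection{The Model}
Let $W\subset X$ be nonempty and open with closure $\bar W$, let $\Gamma:\bar W\twoheadrightarrow\bar W$ be nonempty-valued with graph $T$, and let $0<\delta<1$. The objective function is $w:S\to\mathbb R\cup\{-\infty\}$, where $T\subset S\subset X^2$. The setting of \cite{H} is $S=T$, while \cite{MS} has $S=X^2$.\footnote{The Clarke derivatives of $w$ are defined only at interior points of $S$. If $S=T$ and $\Gamma(\bar x)$ is compact, this forces $X$ to be finite-dimensional. We allow a larger $S$ in order to cover also the reading of \cite{H} in which $w$ extends beyond $T$. Our counterexamples are valid under both readings.}

The {\bf value function} is
\[\bar V(x)=\sup\left\{\sum_{t=0}^\infty\delta^tw(x_t,x_{t+1})\ \middle|\ x_0=x,\ x_{t+1}\in\Gamma(x_t)\mbox{ for all }t\right\}.\]
As in \cite{H}, these series are understood to have sums in $[-\infty,+\infty]$, and $\bar V$ is assumed to be real-valued on $W$. We set $-\infty+\infty=-\infty$. A path from $x$ consists of a choice $y\in\Gamma(x)$ and a path from $y$. Taking the supremum in these two stages gives
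\begin{equation}\label{B}
\bar V(x)=\sup\{w(x,y)+\delta\bar V(y)\mid y\in\Gamma(x)\}.
\end{equation}
The {\bf policy function} $G$ assigns to $x$ the set of maximizers in (\ref{B}). We fix $\bar x\in W$ and write
\[K={\rm cl.}\,G(\bar x),\qquad w_y=w(\cdot,y),\qquad A_y=\partial^\circ_xw(\bar x,y)=\partial^\circ w_y(\bar x).\]

\subsection{The Result}
In this notation, Theorem 3 of \cite{H} makes the following claim.

\begin{claimH}
Let $w$ be continuous on $T$, and let $W'\subset W$ be an open neighborhood of $\bar x$. Assume that
\begin{enumerate}
\item[i)] on $W'$, $\Gamma$ is continuous with compact values, and $G(x)$ meets $\Gamma(x')$ for all $x,x'\in W'$;
\item[ii)] $w$ is Lipschitz around $(x,y)$ whenever $x\in W'$ and $y\in{\rm cl.}\,G(x)$;
\item[iii)] $w$ is regular at each point of $\{\bar x\}\times(K\cap W)$;
\item[iv)] $G$ is upper hemi-continuous at $\bar x$, and $G(\bar x)\subset W$.
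\end{enumerate}
Then $\bar V$ is Lipschitz around $\bar x$, and (\ref{E}) holds for some $\bar y\in K$.
\end{claimH}

\begin{ex}[Claim H is false]\label{ex1}
Take
\[X=W=\mathbb R,\qquad\Gamma(x)=[-2,2],\qquad w(x,y)=\sin x\sin y,\qquad\bar x=0.\]
On any path from $x$, the first payoff is at most $|\sin x|$ and every later payoff is at most $1$. All these bounds are attained by moving to $\pi/2$ or $-\pi/2$, according to the sign of $\sin x$, and staying there. Therefore
\[\bar V(x)=|\sin x|+\frac{\delta}{1-\delta}.\]
The set $G(x)$ consists of the maximizers of $\sin x\sin y+\delta|\sin y|$ on $[-2,2]$, so
\[\emptyset\ne G(x)\subset G(0)=\{-\pi/2,\pi/2\}\quad\mbox{for all }x.\]
This gives iv), and also i), since $\Gamma$ is constant. Conditions ii) and iii) hold because $w$ is smooth and $\pm\pi/2$ are interior to $[-2,2]$. Yet
\[\partial^\circ\bar V(0)=[-1,1],\qquad A_{\pi/2}=\{1\},\qquad A_{-\pi/2}=\{-1\},\]
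so (\ref{E}) fails for both points of $K$.
\end{ex}

The argument in \cite{H} fixes a direction $v$ and then finds $\bar y$ with $\bar V^\circ(\bar x;v)\le w_{\bar y}^\circ(\bar x;v)$. Its last step needs the same $\bar y$ for all $v$. In Example \ref{ex1}, the direction $1$ requires $\pi/2$ and the direction $-1$ requires $-\pi/2$.\footnote{Since $w$ is bounded, the example also refutes the deterministic version of \cite[Theorem 5.2]{MS} stated as Theorem 2 in \cite{H}. With the costs $u_t=-\delta^tw$, it refutes the inclusion in \cite[Theorem 3.1]{MS2}.}

We now state the corrected theorem. Its hypotheses (a)--(c) follow from i)--iv), because $K$ is a closed subset of the compact set $\Gamma(\bar x)$.

\begin{thm}\label{main}
Assume that
\begin{enumerate}
\item[(a)] $G(x)\cap\Gamma(x')\ne\emptyset$ for all $x,x'$ in an open neighborhood $W'\subset W$ of $\bar x$;
\item[(b)] $K$ is compact and $G$ is upper hemi-continuous at $\bar x$;
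\item[(c)] $w$ is Lipschitz around each point of $\{\bar x\}\times K$.
\end{enumerate}
Then the following statements are true.
\begin{enumerate}
\item[1)] $\bar V$ is Lipschitz around $\bar x$, and for each $v\in X$ there is $y_v\in K$ with
\[\bar V^\circ(\bar x;v)\le w^\circ(\bar x,y_v;v,0).\]
\item[2)] If $w$ is regular at each point of $\{\bar x\}\times K$, then
\begin{equation}\label{hull}
\partial^\circ\bar V(\bar x)\subset\overline{\rm co}\bigcup_{y\in K}A_y.
\end{equation}
\item[3)] If, in addition to this regularity, $\{\bar x\}\times K$ lies in the interior of $T$, then (\ref{hull}) is an equality and $\bar V$ is regular at $\bar x$. When $S=T$, this interiority is implied by (c).
\end{enumerate}
\end{thm}

\begin{proof}
1) Let $x,x'\in W'$ and $y\in G(x)\cap\Gamma(x')$. By (\ref{B}), $\bar V(x)=w(x,y)+\delta\bar V(y)$, with all terms finite, and $\bar V(x')\ge w(x',y)+\delta\bar V(y)$. Subtracting,
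\begin{equation}\label{key}
\bar V(x)-\bar V(x')\le w(x,y)-w(x',y).
\end{equation}
Given any sequences $x_n,x_n'\to\bar x$ in $W'$, pick $y_n\in G(x_n)\cap\Gamma(x_n')$. By (b), ${\rm dist}(y_n,K)\to0$, and a subsequence of $(y_n)$ converges to some $y^*\in K$. We apply (\ref{key}) along this subsequence for two choices of $(x_n,x_n')$.

If $\bar V$ were not Lipschitz around $\bar x$, we could arrange that $\bar V(x_n)-\bar V(x_n')>n\|x_n-x_n'\|$. By (\ref{key}), $w$ would not be Lipschitz around $(\bar x,y^*)$, contrary to (c).

Given $v$, take instead $x_n=x_n'+t_nv$, with $t_n\downarrow0$ and $(\bar V(x_n)-\bar V(x_n'))/t_n\to\bar V^\circ(\bar x;v)$. Dividing (\ref{key}) by $t_n$ and taking the upper limit gives $\bar V^\circ(\bar x;v)\le w^\circ(\bar x,y^*;v,0)$. Put $y_v=y^*$.

2) For $p\in\partial^\circ\bar V(\bar x)$ and $v\in X$, part 1), regularity, and Proposition \ref{basic} give
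\[\langle p,v\rangle\le w^\circ(\bar x,y_v;v,0)=w_{y_v}'(\bar x;v)\le w_{y_v}^\circ(\bar x;v)=\max_{q\in A_{y_v}}\langle q,v\rangle.\]
The separation theorem now yields (\ref{hull}).

3) Let $y\in K$, and take a neighborhood $N\times M\subset T$ of $(\bar x,y)$ on which $w$ is Lipschitz, with $N\subset W'$. For $x\in N$ and $z\in G(\bar x)\cap M$, (\ref{key}) gives
\[w(x,z)-w(\bar x,z)\le\bar V(x)-\bar V(\bar x).\]
Letting $z\to y$, we get the same inequality for $z=y$. Hence, for every $v$, with $Q(t)=(\bar V(\bar x+tv)-\bar V(\bar x))/t$,
\begin{align*}
w_y^\circ(\bar x;v)\le w^\circ(\bar x,y;v,0)&=w_y'(\bar x;v)\\
&\le\liminf_{t\downarrow0}Q(t)\le\limsup_{t\downarrow0}Q(t)\le\bar V^\circ(\bar x;v).
\end{align*}
Thus the weak* closed convex set $\partial^\circ\bar V(\bar x)$ contains every $A_y$, and (\ref{hull}) is an equality. For $y=y_v$, part 1) turns the last three inequalities into equalities, so $\bar V$ is regular at $\bar x$.
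\end{proof}

Parts 1) and 2) replace Claim H, and part 3) shows that the replacement is exact. Together they determine when the original conclusion is valid.

\begin{cor}\label{iff}
Assume the hypotheses of Claim H and $K\subset W$.\footnote{The latter is automatic if $W=X$, or, by iv), if $G(\bar x)$ is closed.} Then (\ref{E}) holds at $\bar y\in K$ if
\begin{equation}\label{largest}
A_y\subset A_{\bar y}\quad\mbox{for all }y\in K.
\end{equation}
When $S=T$, condition (\ref{largest}) is also necessary. In particular, Claim H is true whenever $G(\bar x)$ is a singleton.
\end{cor}

\begin{proof}
By iii), $w$ is regular on $\{\bar x\}\times K$. Under (\ref{largest}), the right-hand side of (\ref{hull}) is $A_{\bar y}$. Conversely, if $S=T$ and (\ref{E}) holds, part 3) gives $A_y\subset\partial^\circ\bar V(\bar x)\subset A_{\bar y}$.
\end{proof}

Part 2) asks for regularity over $K$, whereas iii) asks for it only over $K\cap W$. The next example shows that this change is needed. We write $a^+=\max\{a,0\}$.

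\begin{ex}\label{ex2}
Take $X=\mathbb R$, $W=\mathbb R\setminus\{0\}$, $\bar x=3$, and $W'=\,]2,4[$. Let $\Gamma(0)=\{2\}$, let $\Gamma(x)=[-2,2]$ for $x\ne0$, and let
\[w(x,y)=\bigl(\min\{y,x-3-y\}\bigr)^+-\bigl((|y|-1)^+\bigr)^2.\]
The minimum is at most $(x-3)/2$, with equality only at $y=(x-3)/2$. In particular, the first term vanishes for $x\le3$. Hence $\bar V=0$ on $[-2,2]\setminus\{0\}$ (move to $1$ and stay there), and $\bar V(0)=w(0,2)=-1$. By (\ref{B}), $\bar V$ is finite everywhere, and on $W'$,
\[\bar V(x)=\frac{(x-3)^+}{2},\qquad G(x)=\begin{cases}[-1,1]\setminus\{0\}&\mbox{if }x\le3,\\ \{(x-3)/2\}&\mbox{if }x>3.\end{cases}\]
On $W'$, $\Gamma$ is constant and $\emptyset\ne G(x)\subset G(3)\subset W$. Since $w$ is locally Lipschitz, i), ii), and iv) hold. For $y\ne0$, the first term of $w$ vanishes near $(3,y)$, so $w$ is $C^1$ and independent of $x$ there. This gives iii) and $A_y=\{0\}$. Also $A_0=\{0\}$, since $w(\cdot,0)=0$. But $\partial^\circ\bar V(3)=[0,1/2]$, so even (\ref{hull}) fails.
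\end{ex}

Table \ref{tab} collects these findings.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}\hline
Added assumption & $\bar V$ Lipschitz & Inclusion (\ref{hull}) & Inclusion (\ref{E})\\ \hline
None & yes & may fail & may fail\\ \hline
$K\subset W$ & yes & equality & iff (\ref{largest})\\ \hline
$G(\bar x)$ a singleton & yes & equality & equality\\ \hline
\end{tabular}
\caption{What the hypotheses of Claim H imply when $S=T$}\label{tab}
\end{table}

The original conclusion also survives at a state that was itself an interior optimal choice. Differentiability at such states is a known phenomenon for smooth payoffs; see Clausen and Strub \cite{CS}.

\begin{cor}\label{path}
Assume the hypotheses of part 3) of Theorem \ref{main}. Suppose that, for some $a\in W$, $\bar x$ belongs to $G(a)$ and to the interior of $\Gamma(a)$, and that $h=w(a,\cdot)$ is Lipschitz around $\bar x$ and regular at $\bar x$. Then $\partial^\circ\bar V(\bar x)$ is a singleton, and it equals $A_y$ for every $y\in K$.
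\end{cor}

\begin{proof}
Fix $q\in\partial^\circ h(\bar x)$. Both $h$ and $\bar V$ are regular at $\bar x$, where $h+\delta\bar V$ has a local maximum. Thus, for $p\in\partial^\circ\bar V(\bar x)$ and all $v$,
\[\langle q+\delta p,v\rangle\le h'(\bar x;v)+\delta\bar V'(\bar x;v)\le0.\]
Hence $\partial^\circ\bar V(\bar x)=\{-q/\delta\}$. By part 3), each $A_y$ is a nonempty subset of this set.
\end{proof}

\subsection{Application to Economic Models}
The capital accumulation model treated in \cite{H} has
\[W=\,]0,\infty[,\qquad\Gamma(k)=[0,F(k)],\qquad w(k,y)=u(F(k)-y).\]
Fix $\bar x=\bar k>0$. Suppose that $F$ is continuous, that $G$ is nonempty-valued near $\bar k$ and upper hemi-continuous at $\bar k$, and that $K\subset\,]0,F(\bar k)[$. Then (b) holds, and $\{\bar k\}\times K$ is interior to $T$. If $\max K<b<F(\bar k)$, then $G(k)\subset[0,b]\subset\Gamma(k')$ for $k,k'$ near $\bar k$, which gives (a).

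First, let $u$ and $F$ be $C^1$ on $W$, with $u'$ strictly decreasing and $F'(\bar k)>0$. The function $F$ need not be concave. Part 3) of Theorem \ref{main} gives
\[\partial^\circ\bar V(\bar k)=\bigl[\,u'(F(\bar k)-\min K)F'(\bar k),\ u'(F(\bar k)-\max K)F'(\bar k)\,\bigr].\]
By regularity, the endpoints are the left and right derivatives of $\bar V$; compare \cite{DN,AL}. Each $A_y$ is a single point, so in this model (\ref{E}) holds if and only if the optimal choice at $\bar k$ is unique.

Second, let $w$ be concave and satisfy (c), without being differentiable. Here \cite{H} obtains iii) from its Proposition 7, according to which concave functions are regular. That is incorrect: $f(x)=-|x|$ has $f'(0;1)=-1$ and $f^\circ(0;1)=1$. Nevertheless, (\ref{hull}) remains true. A convex function that is Lipschitz around a point is regular there \cite[Proposition 2.3.6]{C83}, so $-w$ is regular on $\{\bar k\}\times K$. Moreover, replacing $z$ by $z+tv$ in the definition shows that $(-f)^\circ(x;-v)=f^\circ(x;v)$ for any $f$ that is Lipschitz around $x$. Therefore, for $y\in K$,
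\begin{align*}
w^\circ(\bar k,y;v,0)&=(-w)^\circ(\bar k,y;-v,0)=(-w_y)'(\bar k;-v)\\
&\le(-w_y)^\circ(\bar k;-v)=w_y^\circ(\bar k;v).
\end{align*}
This inequality is all that the proof of part 2) takes from regularity. Hence (\ref{hull}) holds, and so does (\ref{E}) if the optimal choice is unique.

\section{Conclusion}
When several choices are optimal, no one of them need account for the whole Clarke differential of the value function, and the main theorem of \cite{H} fails for this reason. The convex hull version follows from one inequality, one convergent subsequence, and the separation theorem. It recovers the original conclusion under condition (\ref{largest}), and in particular whenever the optimal choice is unique.

\appendix
\section{Proof of Proposition \ref{basic}}
The arguments are the standard ones of \cite{C83}.

1) Let $L$ be a Lipschitz constant of $f$ near $x$, and put $\varphi=f^\circ(x;\cdot)$. Then $|\varphi(v)|\le L\|v\|$. Rescaling $t$ shows that $\varphi$ is positively homogeneous. Splitting the increment $f(z+tv+tv')-f(z)$ at the point $z+tv'$ shows that $\varphi$ is subadditive. Now fix $v$. Since $-\varphi(v)\le\varphi(-v)$, the linear functional $sv\mapsto s\varphi(v)$ on $\mathbb Rv$ is dominated by $\varphi$. The Hahn--Banach theorem extends it to a linear functional $p\le\varphi$ on $X$, which is continuous because $\varphi\le L\|\cdot\|$. Thus $p\in\partial^\circ f(x)$ and $\langle p,v\rangle=\varphi(v)$. No element of $\partial^\circ f(x)$ gives a larger value, by definition.

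2) For $z,z'$ near $x$, the mean value theorem gives $f(z')-f(z)=\langle Df(\xi),z'-z\rangle$ for some $\xi$ between them. As $Df$ is continuous, $f$ is Lipschitz around $x$, and $f^\circ(x;v)=f'(x;v)=\langle Df(x),v\rangle$. The only linear functional dominated by $Df(x)$ is $Df(x)$ itself. \qed

\end{document}
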